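# How the strength of group Steiner tree formulations depends on the number of groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given an undirected graph with nonnegative edge costs and $k$ subsets of its vertices, called groups, the group Steiner tree problem asks for a cheapest subtree that meets every group. We determine, up to constant factors, the worst-case integrality gaps of the three formulations of Ferreira and de Oliveira Filho as functions of $k$. The gap is $\Theta(\sqrt k)$ for the first two. It is $\Theta(k^{1/3})$ for the third, which amounts to the standard rooted cut relaxation, and for its directed version. The previous lower bound for this relaxation was $\Omega(\log^2 k)$. We then give an extended formulation of polynomial size, with constraints independent of the costs, whose gap is $O(\log^3 k)$ however many vertices the graph has.

*Keywords:* Polyhedral combinatorics; Group Steiner tree; Integrality gap; Extended formulations; Random walks

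## 1. Introduction

In the Steiner tree problem we must connect prescribed vertices of a graph at minimum cost. In VLSI routing a pin can often take one of several positions. This led Reich and Widmayer [20] to the *group Steiner tree problem* (GST), in which we are given $k$ vertex sets, the *groups*, and the tree need only meet each of them.

Ferreira and de Oliveira Filho [5] proposed three formulations for the GST. The first uses partition inequalities, the second a fractional root, and the third a separate cut relaxation for each possible root. They compared the three with one another and left directed formulations for further study. We ask how far these formulations can be from the optimum, and whether a compact one can do much better.

For the Steiner tree problem the cut relaxation is within a factor of two of the optimum [7]. For the GST on $n$ vertices, the rounding of Garg et al. [6], together with [4,10], bounds the gap of the rooted cut relaxation by $O(\log n\log^2k)$. Halperin et al. [10] proved a lower bound of $\Omega(\log^2k)$. As far as we know, the gap as a function of $k$ alone was only known to lie between $\log^2k$ and $k$. The lower bound $\Omega(\sqrt k)$ of Zosin and Khuller [21] concerns directed graphs.

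Approximation algorithms have moved further. Bartal and Mendel [1], Chen and Zhu [3] and Hajiaghayi and Yun [9] reduced or avoided the loss caused by tree embeddings. Belgi and Nutov [2] reached the ratio $O(\log^2k)$, and they also report an earlier unpublished $O(\log^3k)$ algorithm. The published algorithms build their auxiliary structures from the costs, so they do not give a relaxation of the group Steiner tree polyhedron. For constraints independent of the costs, [9] gives gap $O(j^3k^{1/j})$ with size $n^{j+O(1)}$, and gap $O(\log^2k/\log\log k)$ with quasipolynomial size.

In this paper, we show that the first two formulations of [5] have worst-case gap $\Theta(\sqrt k)$ and that the third has worst-case gap $\Theta(k^{1/3})$. Directing the edges changes only the constant. In particular, no polylogarithmic bound on the gap of the standard relaxation can be free of $n$. We then present a directed formulation of polynomial size whose gap is $O(\log^3k)$ on every undirected graph. We know of no earlier compact formulation with a gap polylogarithmic in $k$ alone.

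## 2. The polyhedron and its cut formulations

In this section we recall the formulations of [5], prove upper bounds on their gaps and construct instances that attain these bounds.

### 2.1. The polyhedron and three formulations

Let $G=(V,E)$ be a connected graph with $n$ vertices and let $\mathscr R=\{R_1,\dots,R_k\}$ be a collection of nonempty groups. We assume that no vertex lies in all of them, and we write $[k]:=\{1,\dots,k\}$. A vertex set or subgraph *covers* $\mathscr R$ if it meets every group. An *$\mathscr R$-tree* is a subtree that covers $\mathscr R$. Let
$$P^\uparrow=P^\uparrow(G,\mathscr R):=\operatorname{conv.hull}\{\chi^{E(T)}: T\text{ an }\mathscr R\text{-tree}\}+\mathbb R^E_+ .$$
For costs $c\in\mathbb R_+^E$, we denote by $\operatorname{opt}(c)$ the least cost of an $\mathscr R$-tree and by $d(u,v)$ the shortest-path distance.

If $P^\uparrow\subseteq Q\subseteq\mathbb R^E_+$, the *gap* of $Q$ is the least $\alpha$ such that $\operatorname{opt}(c)\le\alpha\,c^\top x$ for all $c\in\mathbb R_+^E$ and $x\in Q$. Since $P^\uparrow$ is of blocking type, this is also the least $\alpha$ with $\alpha Q\subseteq P^\uparrow$. A superscript $E$ denotes projection onto the edge variables $x$.

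An *$\mathscr R$-partition* is a partition $\mathscr S$ of $V$ in which no part covers $\mathscr R$. Let $\Delta(\mathscr S)$ be the set of edges joining different parts. Polyhedron $P_1$ consists of all $x\ge0$ with
$$x(\Delta(\mathscr S))\ge1\quad\text{for every }\mathscr R\text{-partition }\mathscr S. \tag{1}$$

Now choose one of the groups as the *root group* and call it $R_0$. Polyhedron $P_2$ consists of all $(x,y)\in\mathbb R_+^E\times\mathbb R_+^{R_0}$ with $y(R_0)\ge1$ and
$$x(\delta(S))\ge y(S\cap R_0)\quad\text{for every }S\text{ not covering }\mathscr R. \tag{2}$$

Polyhedron $P_3$ consists of all nonnegative $(x,f,y)$ with $y(R_0)\ge1$, $x=\sum_{r\in R_0}f_r$ and
$$f_r(\delta(S))\ge y(r)\quad\text{for every }r\in R_0\text{ and every }S\ni r\text{ not covering }\mathscr R. \tag{3}$$

For $r\in V$, let $C_r$ be the set of all $x\ge0$ with $x(\delta(S))\ge1$ for every $S\ni r$ not covering $\mathscr R$. This is the rooted cut relaxation of [6]. If $r\in R_0$, then $C_r\subseteq P_3^E$. Conversely, (3) says that $f_r/y(r)\in C_r$ whenever $y(r)>0$. Hence, as in [5, Proposition 12],
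$$\min\{c^\top x:x\in P_3^E\}=\min_{r\in R_0}\min\{c^\top x:x\in C_r\}. \tag{4}$$

In the *directed version* of $P_3$, each $f_r(e)$ is the sum of two arc variables, and (3) counts only the arcs leaving $S$. Its projection lies between $2P_3^E$ and $P_3^E$, so the two gaps differ by a factor of at most two.

Let $\gamma_1(k)$, $\gamma_2(k)$ and $\gamma_3(k)$ be the suprema of the gaps of $P_1$, $P_2^E$ and $P_3^E$ over all instances with at most $k$ groups. The rest of this section proves the following result.

**Theorem 1.** *We have $\gamma_1(k)=\Theta(\sqrt k)$, $\gamma_2(k)=\Theta(\sqrt k)$ and $\gamma_3(k)=\Theta(k^{1/3})$. These estimates hold however the root group is chosen.*

### 2.2. Upper bounds

Both upper bounds come from averaging the marginal cost or value of a group. Let $J$ be a finite set and let $g$ be a real function on its subsets. For $0<p<1$, let $I\subseteq J$ contain each element independently with probability $p$. Define $D^pg\in\mathbb R^J$ by
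$$D_i^pg:=\mathbb E\,[g(I\cup\{i\})-g(I\setminus\{i\})].$$
We need two standard properties of this vector.

**Lemma 2.** *We have $\sum_iD_i^pg=\frac{d}{dp}\mathbb E\,g(I)$ and $\|D^pg\|_2\le\|g\|_\infty/\sqrt{p(1-p)}$.*

**Proof.** If element $i$ is given its own probability $p_i$, then $\mathbb E\,g(I)$ is multilinear. Its $i$th partial derivative at $(p,\dots,p)$ is $D_i^pg$, which gives the identity.

The random variables $\xi_i:=(\chi^I(i)-p)/\sqrt{p(1-p)}$ are orthonormal, and $\mathbb E[g(I)\xi_i]=\sqrt{p(1-p)}\,D_i^pg$. The inequality is now Bessel's inequality. □

We begin with the partition inequalities. The vector $\varphi(v)$ in the next proof is a Shapley value, written in the integral form of Owen [19]. Lipschitz properties of such allocations are studied in [15]. The labeling procedure is that of Kleinberg and Tardos [14].

**Theorem 3.** *The gap of $P_1$ is at most $\pi\sqrt k$, and the gap of $P_2^E$ is at most $2\pi\sqrt k$.*

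**Proof.** Fix $c$ with $\operatorname{opt}(c)>0$. For $v\in V$ and $I\subseteq[k]$, let $h_v(I)$ be the least cost of a subtree that contains $v$ and meets $R_i$ for all $i\in I$. Put
$$\varphi(v):=\int_0^1D^ph_v\,dp .$$
Since $h_v$ is nondecreasing, $\varphi(v)\ge0$. If $v\in R_i$, then adding $i$ never changes $h_v$, so $\varphi_i(v)=0$. By Lemma 2,
$$\|\varphi(v)\|_1=h_v([k])-h_v(\emptyset)\ge\operatorname{opt}(c).$$
For an edge $uv$ we have $\|h_u-h_v\|_\infty\le c(uv)$. Lemma 2 and the Cauchy–Schwarz inequality then give
$$\|\varphi(u)-\varphi(v)\|_1\le\sqrt k\,c(uv)\int_0^1\frac{dp}{\sqrt{p(1-p)}}=\pi\sqrt k\,c(uv). \tag{5}$$

Let $\Omega_v:=\{(i,t):0<t<\varphi_i(v)\}$. Draw independent uniform points from $[k]\times(0,\Phi)$, where $\Phi$ exceeds every $\varphi_i(v)$. Label $v$ with the index $i$ of the first point that falls in $\Omega_v$. No vertex of $R_i$ gets label $i$, so the nonempty label classes form an $\mathscr R$-partition $\mathscr S$.

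The ends of an edge $uv$ get different labels only if the first point in $\Omega_u\cup\Omega_v$ lies in exactly one of the two sets. This has probability at most $\|\varphi(u)-\varphi(v)\|_1/\operatorname{opt}(c)$. By (1) and (5), every $x\in P_1$ satisfies
$$1\le\mathbb E\,x(\Delta(\mathscr S))\le\pi\sqrt k\;c^\top x/\operatorname{opt}(c).$$
This proves the first assertion. The second follows because the minimum of $c^\top x$ over $P_2^E$ is at least half its minimum over $P_1$ [5, Proposition 8]. □

Theorem 3 gives an approximate min–max relation. A *fractional packing* in capacities $x$ assigns nonnegative weights to $\mathscr R$-trees so that the trees using an edge $e$ have total weight at most $x(e)$.

**Corollary 4.** *Let $\lambda$ be the minimum of $x(\Delta(\mathscr S))$ over all $\mathscr R$-partitions, and let $\nu$ be the largest total weight of a fractional packing in $x$. Then $\lambda/(\pi\sqrt k)\le\nu\le\lambda$.*

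**Proof.** Every $\mathscr R$-tree has an edge in every $\Delta(\mathscr S)$, so $\nu\le\lambda$. If $\lambda>0$, then $x/\lambda\in P_1$. Hence $\pi\sqrt k\,x/\lambda$ dominates a convex combination of $\mathscr R$-trees. □

We now turn to $P_3$. The gain over $\sqrt k$ comes from the root: if no cheap tree through the root meets many groups, then near the root only a few groups matter at any one vertex. For $J\subseteq[k]$, let $J(T)$ be the set of $i\in J$ such that the subtree $T$ meets $R_i$.

**Lemma 5.** *Let $x\in C_r$, $c\in\mathbb R_+^E$ and $\emptyset\ne J\subseteq[k]$. There is a subtree $T$ containing $r$ with $J(T)\neq\emptyset$ and*
$$c(T)/|J(T)|\le21\,|J|^{-2/3}\,c^\top x .$$

**Proof.** Let $t:=|J|$. If the least possible ratio $c(T)/|J(T)|$ is zero, we are done. Otherwise scale $c$ so that it equals one. We must then show that $c^\top x\ge t^{2/3}/21$. By joining a subtree to the root we see that
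$$|J(T)|\le c(T)+d(r,v)\quad\text{for every subtree }T\text{ containing }v. \tag{6}$$

For $I\subseteq J$ define
$$g_v(I):=\max\{|J(T)\cap I|-2c(T):T\text{ a subtree containing }v\},$$
and let $\psi(v):=D^pg_v$ with $p=1/2$. Adding an element to $I$ increases $g_v$ by an amount in $[0,1]$, and by exactly one if the corresponding group contains $v$. So $\psi(v)\in[0,1]^J$, and $\psi_i(v)=1$ for $v\in R_i$. For an edge $uv$ we have $\|g_u-g_v\|_\infty\le2c(uv)$, and Lemma 2 gives
$$\|\psi(u)-\psi(v)\|_2\le4c(uv). \tag{7}$$

We claim that
$$\|\psi(v)\|_2^2\le\|\psi(v)\|_1\le4\,d(r,v). \tag{8}$$
The first inequality is clear. For the second, let $T_I$ attain $g_v(I)$ and put $s_I:=|J(T_I)\cap I|$. Since $g_v(I)\ge0$, we have $c(T_I)\le s_I/2$. Then (6) gives $s_I\le2d(r,v)$. Removing $i$ from $I$ lowers $g_v$ only if $i\in J(T_I)$. Therefore
$$\|\psi(v)\|_1=2\,\mathbb E\sum_{i\in I}\big(g_v(I)-g_v(I\setminus\{i\})\big)\le2\,\mathbb E\,s_I\le4\,d(r,v),$$
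which proves the claim.

Now let $\rho:=t^{2/3}$ and, for $i\in J$, put
$$\varphi_i(v):=\min\{1,\ \psi_i(v)^2+d(r,v)/\rho\}.$$
By (8) we have $\varphi_i(r)=0$, while $\varphi_i=1$ on $R_i$. We show that every edge $uv$ satisfies
$$\|\varphi(u)-\varphi(v)\|_1\le21\,t^{1/3}c(uv). \tag{9}$$
Assume that $d(r,u)\le d(r,v)$. If $d(r,u)\ge\rho$, the left-hand side is zero. If $d(r,u)<\rho$ and $d(r,v)>2\rho$, then $c(uv)>\rho$, and the left-hand side is at most $t\le t^{1/3}c(uv)$. In the remaining case, (7) and (8) bound it by
$$\|\psi(u)-\psi(v)\|_2\,\|\psi(u)+\psi(v)\|_2+\frac{t\,c(uv)}{\rho}\le\Big(8(1+\sqrt2)\sqrt\rho+\frac t\rho\Big)c(uv).$$
Since $\sqrt\rho=t/\rho=t^{1/3}$, inequality (9) follows.

For $0\le\theta<1$, the set $\{v:\varphi_i(v)\le\theta\}$ contains $r$ and misses $R_i$. Integrating its cut inequality over $\theta$ gives
$$1\le\sum_{uv\in E}x(uv)\,|\varphi_i(u)-\varphi_i(v)|.$$
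Summing over $i\in J$ and using (9), we get $t\le21\,t^{1/3}c^\top x$. □

**Theorem 6.** *The gap of $P_3^E$ is at most $63\,k^{1/3}$.*

**Proof.** By (4) it suffices to consider $x\in C_r$. Apply Lemma 5 repeatedly, each time to the groups not yet met. If $t$ groups remain and the new tree meets $s$ of them, its cost is at most
$$21\,s\,t^{-2/3}c^\top x\le21\,c^\top x\sum_{j=t-s+1}^tj^{-2/3}.$$
All the trees contain $r$, so their union contains an $\mathscr R$-tree. Since $\sum_{j=1}^kj^{-2/3}\le3k^{1/3}$, the theorem follows. □

### 2.3. Lower bounds

We construct a graph on which distances dominate those of a Euclidean torus, up to a constant factor and a negligible error. Moving a fixed distance in all $m$ coordinates then costs about $\sqrt m$. Nevertheless, the $m$ flows that move along the separate coordinates all fit in one capacity vector of constant cost. The construction rests on a Euclidean subspace of $\ell_1$. Johnson and Lindenstrauss [13] used such subspaces to obstruct Lipschitz extension, and the idea here is related.

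**Proposition 7.** *For all integers $m,q\ge2$ there is a connected graph with costs $c$, a vector $\bar x\ge0$ with $c^\top\bar x\le8$, and vertex sets $W_{ij}$ for $i\in[m]$ and $j\in[q]$, with the following properties.*

(i) *There are probability measures $\mu$ on the vertices and $\mu_{ij}$ on $W_{ij}$ such that $\bar x(\delta(S))\ge|\mu(S)-\mu_{ij}(S)|$ for all $S$, $i$ and $j$.*

(ii) *Every subtree $T$ meets at most $m+1+4q\sqrt m\,c(T)$ of the sets $W_{ij}$.*

**Proof.** Let $A$ be an $M\times m$ matrix with entries $\pm1$ such that
$$\|Az\|_1\ge\tfrac12M\|z\|_2\quad\text{for all }z\in\mathbb R^m. \tag{10}$$
The matrix whose rows are all $2^m$ sign vectors will do. Indeed, the inner product $Z$ of a random sign vector with a unit vector has $\mathbb EZ^2=1$ and $\mathbb EZ^4\le3$, so $\mathbb E|Z|\ge1/\sqrt3$ by Hölder's inequality.

Put $L:=2m^2q^2(M+1)$, $B:=\{0,\dots,M+1\}^M$ and $B^\circ:=\{1,\dots,M\}^M$. The vertex set is $\mathbb Z_L^m\times B$, and there are two kinds of edges:

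- a *paid edge*, of cost $1/(ML)$, joins $(a,b)$ to $(a,b')$ whenever $\|b-b'\|_1=1$;
- a *free edge of type $i$*, of cost zero, joins $(a,b+Ae_i)$ to $(a+e_i,b)$ for each $a\in\mathbb Z_L^m$ and $b\in B^\circ$.

This graph is connected. Let $W_{ij}:=\{(a,b):a_i=jL/q\}$. Let $U:=\mathbb Z_L^m\times B^\circ$ and $N:=|U|$, and put $\bar x(e):=L/N$ on every edge. Since $|B|/|B^\circ|=(1+2/M)^M<8$, there are at most $8MN$ paid edges. Hence $c^\top\bar x\le8$.

To prove (i), let $\mu$ and $\mu_{ij}$ be uniform on $U$ and $U\cap W_{ij}$, respectively. The *$i$-step* from $(a,b)\in U$ is the following path. For $\ell=1,\dots,M$ in this order, it adds $A_{\ell i}$ to the $\ell$th coordinate of $b$. It then takes the free edge of type $i$ to $(a+e_i,b)$.

For fixed $i$, any edge of an $i$-step determines where the step began. So the $i$-steps are pairwise edge-disjoint. Let each vertex of $U$ send $1/N$ units of flow along consecutive $i$-steps until it reaches $W_{ij}$. Each step carries flow from at most $L$ vertices, so the flow respects the capacities $\bar x$. Its net amount leaving $S$ is $\mu(S)-\mu_{ij}(S)$, and (i) follows.

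To prove (ii), consider vertices $v=(a,b)$ and $v'=(a',b')$. Let $\sigma_i(v,v')$ be the cyclic distance between $a_i$ and $a_i'$ in $\mathbb Z_L$, divided by $L$. Take a shortest path from $v$ to $v'$. Let $z_i$ be its net number of free edges of type $i$, counted positively when $a_i$ increases. Let $\zeta\in\mathbb Z^M$ be its total displacement along paid edges. Then $a'-a\equiv z\pmod L$ and $b'-b=\zeta-Az$. By (10),
$$d(v,v')\ge\frac{\|\zeta\|_1}{ML}\ge\frac{\|Az\|_1-M(M+1)}{ML}\ge\frac{\|z\|_2}{2L}-\frac{M+1}L .$$
Since $\sum_i\sigma_i(v,v')\le\|z\|_1/L\le\sqrt m\,\|z\|_2/L$, we obtain
$$\sum_{i=1}^m\sigma_i(v,v')\le2\sqrt m\,\Big(d(v,v')+\frac{M+1}L\Big). \tag{11}$$

Suppose now that $T$ meets $s$ of the sets, of which $s_i$ have first index $i$. Choose a vertex of $T$ in each of them. List these vertices as $v_1,\dots,v_s$ in the order of a tour that traverses each edge of $T$ twice, so that $\sum_\ell d(v_\ell,v_{\ell+1})\le2c(T)$.

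Along this list the coordinate $a_i$ takes $s_i$ distinct values that are multiples of $L/q$. Hence $\sum_\ell\sigma_i(v_\ell,v_{\ell+1})\ge(s_i-1)/q$. Summing over $i$ and applying (11) gives
$$s-m\le4q\sqrt m\,c(T)+2q\sqrt m\,s\,(M+1)/L .$$
Since $s\le mq$, the last term is at most one. □

**Theorem 8.** *The following hold for every choice of the root group.*

(i) *For each $m\ge2$ there is an instance with $2m$ groups on which $P_1$ and $P_2^E$ have gap at least $(m-1)/(128\sqrt m)$.*

(ii) *For each $q\ge2$ there is an instance with $q^3+1$ groups on which $P_3^E$ has gap at least $q/40$.*

**Proof.** For (i), apply Proposition 7 with $q=2$ and take the sets $W_{ij}$ as groups. Then $\operatorname{opt}(c)\ge(m-1)/(8\sqrt m)$. It suffices to show that $2\bar x$, which costs at most $16$, belongs to $P_1$ and $P_2^E$.

If $S$ misses a group $W_{ij}$, then $\mu_{ij}(S)=0$, so
$$\bar x(\delta(S))\ge\mu(S). \tag{12}$$
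Summing (12) over the parts of an $\mathscr R$-partition gives $2\bar x\in P_1$. If $R_0=W_{ij}$, let $y:=\mu_{ij}$. For every $S$ not covering $\mathscr R$,
$$y(S\cap R_0)\le\mu(S)+|\mu(S)-\mu_{ij}(S)|\le2\bar x(\delta(S)).$$
Hence $(2\bar x,y)\in P_2$.

For (ii), apply Proposition 7 with $m=q^2$. Add a vertex $r$ and join it to each old vertex $v$ by an edge of cost one, with $\bar x(rv):=\mu(v)$. The groups are $\{r\}$ and the $q^3$ sets $W_{ij}$. The extended vector $\bar x$ costs at most $9$.

Let $S\ni r$ not cover $\mathscr R$. The new edges contribute $1-\mu(S\setminus\{r\})$ to $\bar x(\delta(S))$. By (12), the old edges contribute at least $\mu(S\setminus\{r\})$. So $\bar x\in C_r$. If $R_0\neq\{r\}$, pick $v\in R_0$ and add one to $\bar x(rv)$. The resulting vector is in both $C_r$ and $C_v$. In either case we have a vector $x\in C_r\cap P_3^E$ of cost at most $10$.

Let $T$ be an $\mathscr R$-tree and let $T_1,\dots,T_s$ be the components of $T-r$. Then $c(T)=\sum_\ell(1+c(T_\ell))$, and Proposition 7(ii) gives
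$$q^3\le\sum_{\ell=1}^s\big(q^2+1+4q^2c(T_\ell)\big)\le4q^2c(T).$$
Thus $\operatorname{opt}(c)\ge q/4$. □

Theorems 3, 6 and 8 prove Theorem 1. They also show that the factor $\sqrt k$ in Corollary 4 has the best possible order.

The graphs above are large, as the bound $O(\log n\log^2k)$ requires. They can be made smaller by choosing $A$ at random. By the symmetrization and contraction inequalities [16, Lemma 6.3 and Theorem 4.12], the largest deviation of $\|Az\|_1/M$ from its mean over unit vectors $z$ has expectation at most $4\sqrt{m/M}$. So (10) holds for some $A$ with $M=3000m$. In Theorem 8(ii) we then have $\log n=\Theta(q^2\log q)$. This gives a gap of $\Omega(\sqrt{\log n/\log\log n})$ with only $O(\log^{3/2}n)$ groups.

Several natural strengthenings do not remove the polynomial gap. Recall from [5, Theorem 5] that Steiner tree inequalities can be lifted from any contraction of $G$ in which each group becomes a single vertex.

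**Corollary 9.** *Let $1\le t\le k$. Take the directed version of $P_3$. Add all lifted Steiner tree inequalities, and all inequalities valid for $P^\uparrow(G,\mathscr R')$ for some $\mathscr R'\subseteq\mathscr R$ with $|\mathscr R'|\le t$. On the instances of Theorem 8(ii), the resulting relaxation has gap $\Omega((k/t)^{1/3})$.*

**Proof.** Let $x\in C_r\cap P_3^E$ be the vector of cost at most $10$ found above. Then $2x$ is feasible for the directed version. In any contraction of the stated kind, $x$ satisfies the Steiner cut inequalities. Since these have gap at most two [7], the vector $2x$ satisfies all lifted inequalities.

Theorem 6, applied to $\mathscr R'\cup\{\{r\}\}$ with root group $\{r\}$, gives $63(t+1)^{1/3}x\in P^\uparrow(G,\mathscr R')$. So this multiple of $x$ satisfies all the constraints. It costs $O(t^{1/3})$, while $\operatorname{opt}(c)=\Omega(k^{1/3})$. □

## 3. An extended formulation

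The flows in Proposition 7 follow paths with very many edges. In this section we require each group to be reached in a logarithmic number of hops, where a hop may join any two vertices and is routed separately through $G$. Layered formulations for hop constraints go back to Gouveia [8], and the replacement of a tree by a shallow one is in the spirit of [12]. The main point is that a random walk can round such a formulation with no loss depending on $n$.

Let $H:=\lceil\log_2k\rceil$. A *link* is an ordered pair of distinct vertices of $G$. Let $D$ be the directed graph with vertex set $V\times\{0,\dots,H\}$ and an arc from $(u,j-1)$ to $(v,j)$ for all $u,v\in V$, equal or not, and all $j\in[H]$. For a flow $f$ in $D$, let $f(u,v)$ be the total flow on the $H$ arcs corresponding to $(u,v)$.

Let $P_4$ be the set of nonnegative vectors $(x,y,z,f,g)$ such that

(i) $y\in\mathbb R^{R_0}$ and $y(R_0)=1$;

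(ii) for each $r\in R_0$ and $i\in[k]$, the vector $f^{r,i}$ is a flow of value $y(r)$ in $D$ from $(r,0)$ to $R_i\times\{H\}$;

(iii) $f^{r,i}(u,v)\le z^r(u,v)$ for each $r\in R_0$, each $i\in[k]$ and each link $(u,v)$;

(iv) for each $u\in V$, the vector $g^u$ is a flow in $G$ with source $u$ that delivers $\sum_{r\in R_0}z^r(u,v)$ units to each $v\ne u$;

(v) $\sum_{u\in V}g^u(e)\le2H\,x(e)$ for each edge $e$, where $g^u(e)$ counts both directions.

This system has $O(k|R_0|n^2\log k+n|E|)$ variables and constraints, and it does not involve the costs.

**Proposition 10.** *We have $P^\uparrow\subseteq P_4^E$.*

**Proof.** The set $P_4^E$ is convex and closed under increasing coordinates. So it suffices to consider $x=\chi^{E(T)}$ for an $\mathscr R$-tree $T$. Pick $r\in R_0\cap V(T)$, set $y(r):=1$, and set all variables belonging to other roots to zero.

Take a tour from $r$ that traverses each edge of $T$ twice, and mark one visit to each group other than $R_0$. Let $v_0:=r$, and let $v_1,\dots,v_{k-1}$ be the marked visits in order. Some of them may coincide.

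For $1\le t<k$, let $2^{\nu(t)}$ be the largest power of two dividing $t$, and put $t^-:=t-2^{\nu(t)}$. Let $z^r(u,v)$ be the number of indices $t$ with $(v_{t^-},v_t)=(u,v)$. Since $t<2^H$, iterating $t\mapsto t^-$ reaches $0$ in at most $H$ steps. Reading this sequence backwards, and then waiting at $v_t$, gives a path in $D$ from $(r,0)$ to $(v_t,H)$. These paths give flows satisfying (ii) and (iii).

Route the link of index $t$ along the part of the tour from $v_{t^-}$ to $v_t$. For a fixed value of $\nu(t)$, these parts do not overlap, so together they use each edge of $T$ at most twice. There are at most $H$ values of $\nu(t)$. Hence (iv) and (v) hold. □

To round a point of $P_4$, we regard the capacities $z$ as electrical conductances. On trees, the relation between conductance and random connection is due to Lyons [17], and the rounding in [6] is of a similar kind.

We use the following standard facts [18, Chapter 2]. Give the unordered pairs of a finite set nonnegative weights $w(uv)$, and let $w(u):=\sum_vw(uv)$. The random walk moves from $u$ to $v$ with probability $w(uv)/w(u)$. If $w(r)>0$, an *excursion* is this walk started at $r$ and stopped when it first returns to $r$. The expected number of steps from $u$ to $v$ in an excursion is at most $w(uv)/w(r)$. For a set $R\not\ni r$, the probability that an excursion meets $R$ is $\mathcal C(R)/w(r)$, where
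$$\mathcal C(R):=\min\Big\{\sum_{\{u,v\}}w(uv)\big(\vartheta(u)-\vartheta(v)\big)^2:\ \vartheta(r)=0,\ \vartheta=1\text{ on }R\Big\}. \tag{13}$$

Put $\beta:=H\ln(2k)+1$.

**Lemma 11.** *Let $r\in V$ and let $z\ge0$ be a vector on the links. Suppose that for each $i\in[k]$ there is a random sequence of at most $H$ links, leading from $r$ to $R_i$, that uses each link $(u,v)$ at most $z(u,v)$ times in expectation. Then there is a random closed walk on the links, starting at $r$, such that*

(i) *it meets every group with probability at least $1/2$;*

(ii) *its expected number of steps between $u$ and $v$ is at most $2\beta\,(z(u,v)+z(v,u))$.*

**Proof.** Let $w(uv):=z(u,v)+z(v,u)$. Some group does not contain $r$, so $w(r)\ge1$.

Fix $i$ with $r\notin R_i$ and let $\vartheta$ be admissible in (13) for $R=R_i$. Along any sequence of at most $H$ links from $r$ to $R_i$, the increments of $\vartheta$ sum to one. Their squares therefore sum to at least $1/H$. Taking expectations over the given random sequence, we get
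$$\frac1H\le\sum_{(u,v)}z(u,v)\big(\vartheta(u)-\vartheta(v)\big)^2=\sum_{\{u,v\}}w(uv)\big(\vartheta(u)-\vartheta(v)\big)^2 .$$
So $\mathcal C(R_i)\ge1/H$, and an excursion meets $R_i$ with probability at least $1/(Hw(r))$.

Concatenate $K:=\lceil w(r)H\ln(2k)\rceil$ independent excursions. Each group is missed with probability at most $\exp(-K/(Hw(r)))\le1/(2k)$, which proves (i). The expected number of steps between $u$ and $v$ is at most $2Kw(uv)/w(r)$. Since $w(r)\ge1$, we have $K/w(r)\le\beta$, which proves (ii). □

**Theorem 12.** *For every connected undirected graph and every collection of $k$ groups as in Section 2.1,*
$$8H\beta\cdot P_4^E\subseteq P^\uparrow\subseteq P_4^E .$$
*In particular, $P_4^E$ has gap $O(\log^3k)$, and its integer hull is $P^\uparrow$.*

**Proof.** The second inclusion is Proposition 10. For the first, let $(x,y,z,f,g)\in P_4$ and choose $r\in R_0$ with probability $y(r)$.

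Decompose each $f^{r,i}/y(r)$ into paths of $D$ and omit the arcs that wait at a vertex. By constraint (iii), Lemma 11 applies to $z^r/y(r)$. Consider the resulting walk. Averaged over $r$, its expected number of steps between $u$ and $v$ is at most $2\beta Z(uv)$, where
$$Z(uv):=\sum_{r\in R_0}\big(z^r(u,v)+z^r(v,u)\big).$$

Now decompose the flows $g^u$ into paths of $G$, discarding cycles. By constraint (iv), the paths with ends $u$ and $v$ have total weight $Z(uv)$. By constraint (v), the paths through an edge $e$ have total weight at most $2Hx(e)$. Replace each step of the walk between $u$ and $v$ by one of the paths with these ends, chosen with probability proportional to its weight.

We obtain a random connected subgraph $F$ of $G$. It contains an edge $e$ with probability at most $4H\beta\,x(e)$, and it covers $\mathscr R$ with probability at least $1/2$. Condition on the latter event and take a spanning tree $T$ of $F$. Then $T$ is an $\mathscr R$-tree and $\mathbb E\,\chi^{E(T)}\le8H\beta\,x$. Hence $8H\beta\,x\in P^\uparrow$.

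This also shows that the support of any $x\in P_4^E$ contains an $\mathscr R$-tree. So every integer point of $P_4^E$ belongs to $P^\uparrow$, and the last assertion follows. □

By the max-flow min-cut theorem, $P_3$ also has a description of polynomial size. Thus $P_3^E\cap P_4^E$ has a compact formulation that keeps the bound of Theorem 12. Since $P_3^E\subseteq P_1\cap P_2^E$ [5, Proposition 11], it is at least as strong as all three formulations of [5] on every instance.

Lemma 11 depends on the fact that a link can be traversed in both directions at the same cost. Some such assumption is necessary. Hajiaghayi and Yun [9] prove that no formulation of polynomial size for the directed Steiner tree problem has gap $n^{o(1)}$.

## 4. Conclusion

We determined the order of the worst-case gap of each formulation in [5] as a function of the number of groups. The partition and fractional-root formulations have gap $\Theta(\sqrt k)$. Treating each root separately lowers it to $\Theta(k^{1/3})$. Directing the edges, lifting Steiner tree inequalities and adding all valid inequalities on a bounded number of groups do not change this order. The layered formulation $P_4$ has polynomial size and reduces the gap to $O(\log^3k)$.

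We did not determine the best gap attainable by a compact formulation. When $n$ is polynomial in $k$, our bound has the same order as the known bound $O(\log n\log^2k)$, so the improvement concerns graphs that are large relative to the number of groups. Our bound is also a factor $\log k$ above the approximation ratio of [2]. In the other direction, the hardness theorem of Halperin and Krauthgamer [11] excludes gap $O(\log^{2-\varepsilon}k)$ for formulations constructible in polynomial time, unless NP has quasipolynomial-time Las Vegas algorithms. It remains open whether some compact formulation has gap $O(\log^2k)$.
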